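# SHARP RISK BOUNDS FOR WASSERSTEIN KARCHER MEANS OF MODELS WITH INDEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The convergence theory of Backhoff-Veraguas, Fontbona, Rios and Tobar for stochastic gradient descent in Wasserstein space assumes that the barycenter is the only Karcher mean. We determine what is lost without this hypothesis when the models are invertible affine images of a vector with independent coordinates of standardized density $q$. Let $\beta(q)$ be the Hellinger affinity between $q$ and its zero-bias transform. In every dimension, each absolutely continuous Karcher mean has at least the fraction $\beta(q)^2$ of the variance of the barycenter, and this bounds its excess risk. For every bounded $q$ whose support is a compact interval, we construct high-dimensional examples showing that the constant is optimal. In these examples the algorithm, suitably started and run with small enough noise, stays forever at nearly the worst possible risk and nearly uncorrelated with the barycenter, with high probability. Over all models with independent log-concave components the optimal fraction is $\pi/4$. Over all log-concave models it lies between $1/2$ and $\pi/4$.

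Keywords: Wasserstein barycenter, Karcher mean, stochastic gradient descent, scatter-location family, zero-bias transform, Stein kernel, lower bounds.

## 1. Introduction

Let $\Pi$ be a law on absolutely continuous probability measures on $\mathbb R^d$, for instance a posterior on models. Its barycenter $\hat\mu$ minimizes the risk
$$F(\mu)=\tfrac12\int W_2^2(\mu,m)\,\Pi(dm).$$
Backhoff-Veraguas, Fontbona, Rios and Tobar [5] proposed $\hat\mu$ as a Bayesian estimator, together with a stochastic gradient method to compute it. Their convergence result [5, Theorem 4.7] assumes, in Condition (4.14), that $F$ has only one absolutely continuous critical point. Such points are called *Karcher means*. We ask for the best guarantee that remains when this assumption is dropped.

We measure the error by the *relative excess risk*
$$\mathcal E(\mu):=\frac{2\,(F(\mu)-F(\hat\mu))}{\operatorname{Var}(\hat\mu)},\tag{1.1}$$
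where $\operatorname{Var}$ is the trace of the covariance matrix. It equals $0$ at the barycenter and $1$ at the best Dirac mass. At a Karcher mean it equals $1-\operatorname{Var}(\mu)/\operatorname{Var}(\hat\mu)$.

Our models are invertible affine images of product measures, as in the experiments of [5, Section 6]. For a density $q$ on $\mathbb R$ with mean zero and variance one, put
$$w(y):=\int_y^\infty s\,q(s)\,ds,\qquad \beta(q):=\int_{\mathbb R}\sqrt{q\,w}.\tag{1.2}$$

Our first result, Theorem 3.1, is an upper bound. If the models are invertible affine images of $q^{\otimes d}$, then every Karcher mean satisfies
$$\mathcal E(\mu)\le 1-\beta(q)^2.\tag{1.3}$$
The bound depends neither on the dimension nor on the conditioning of the models. For bounded $q$, it holds almost surely for the limiting risk of the algorithm, from any absolutely continuous start and under the usual conditions on the steps.

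Our second and main result, Theorem 4.1, is a matching example. For every bounded $q$ whose support is a compact interval, the supremum of $\mathcal E$ over dimensions, populations and Karcher means is exactly $1-\beta(q)^2$. The populations live on the scatter-location families of [5, Section 5.4]. They trap the algorithm with high probability, for a suitable start and small enough steps or large enough batches. Moreover, the trapped iterates satisfy
$$W_2^2(\mu_k,\hat\mu)\ge(1-\varepsilon)\big(\operatorname{Var}(\mu_k)+\operatorname{Var}(\hat\mu)\big).$$
For two measures with the same mean, the sum of the variances is the cost of the independent coupling. Thus no such generator, however close to the Gaussian, admits a nontrivial dimension-free bound on the distance from a Karcher mean to the barycenter.

Our third result, Theorem 5.1, concerns log-concave models. With independent components, the worst relative excess risk is exactly $1-\pi/4$. Without independence it is at most $1/2$; this last bound rests on an inequality of Letwin [12].

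Earlier work mostly asks whether a Karcher mean is the barycenter. Counterexamples with disconnected supports appear in [4, Example 3.1] and [6, Example 2.2]. Zemel and Panaretos [15, Theorem 2] prove optimality under regularity and positivity assumptions on the models and on the Karcher mean itself. The pseudo-associativity condition of [6] implies uniqueness. For Gaussian models and Gaussian iterates, rates of convergence are given in [9, 3]. We assume nothing about the Karcher mean beyond absolute continuity, and we quantify its error in a setting where uniqueness fails. To our knowledge, the constant in (1.3) and its optimality are new.

We finish with notation. We write $\mathcal W_{2,ac}$ for the absolutely continuous probability measures with finite second moment, and identify them with their densities. Throughout, $\Pi$ is concentrated on $\mathcal W_{2,ac}$ and $M:=\iint|y|^2m(dy)\Pi(dm)<\infty$. The barycenter then exists and is unique [5, Appendix B]. The image of $\mu$ under $T$ is $T(\mu)$. The optimal map from $\mu$ to $m$ is $T_\mu^m$, taken in a jointly measurable version as in [6, Lemma 3.1]. These are always the exact optimal maps. The affine formulae of [5, Section 5.4] require additional symmetry of the generator, and in general a scatter-location family is not closed under barycenters [2].

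## 2. Karcher means and their excess risk

**2.1. The variance identity.** Let $\langle\mu,m\rangle$ denote the maximum of $\int x\cdot y\,d\pi$ over the couplings $\pi$ of $\mu$ and $m$. Then
$$\Phi(\mu):=F(\mu)-\tfrac M2=\tfrac12\int|x|^2d\mu-\int\langle\mu,m\rangle\,\Pi(dm).\tag{2.1}$$

**Definition 2.1.** For $\mu\in\mathcal W_{2,ac}$ let $\bar T_\mu:=\int T_\mu^m\,\Pi(dm)$. We call $\mu$ a *Karcher mean* if $\bar T_\mu(x)=x$ for $\mu$-a.e. $x$.

**Lemma 2.2.** *If $\mu$ is a Karcher mean or the barycenter, then its mean is $\iint y\,m(dy)\Pi(dm)$ and $\Phi(\mu)=-\frac12\int|x|^2d\mu$. In particular, every Karcher mean satisfies $\mathcal E(\mu)=1-\operatorname{Var}(\mu)/\operatorname{Var}(\hat\mu)$.*

*Proof.* For a Karcher mean, integrate the identity $\bar T_\mu(x)=x$ and its scalar product with $x$. For the barycenter, use its optimality among its translates and its dilates. ∎

The denominator in (1.1) is positive. Indeed, for centered models, $\Phi(\mathcal N(0,t^2I))<0=\Phi(\delta_0)$ when $t>0$ is small.

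**2.2. The algorithm.** Fix $\mu_0\in\mathcal W_{2,ac}$, and deterministic steps $\gamma_k\in(0,1]$ and batch sizes $S_k\ge1$. With independent samples $m_k^i\sim\Pi$, the iteration of [5, Definition 4.10] is
$$\mu_{k+1}=\Theta_k(\mu_k),\qquad \Theta_k:=(1-\gamma_k)I+\frac{\gamma_k}{S_k}\sum_{i=1}^{S_k}T_{\mu_k}^{m_k^i}.\tag{2.2}$$
The iterates stay in $\mathcal W_{2,ac}$ by [4, Theorem 3.1]. Let $\mathcal F_k$ be generated by the samples used before step $k$. We call the schedule *admissible* if $\sum\gamma_k=\infty$ and $\sum\gamma_k^2/S_k<\infty$.

The next statement adapts arguments of [4, 5, 6]. It is proved in Appendix A.

**Proposition 2.3.** *For every schedule,*
$$\mathbb E[F(\mu_{k+1})\mid\mathcal F_k]\le F(\mu_k)-\frac{\gamma_k}2\|\bar T_{\mu_k}-I\|^2_{L^2(\mu_k)}+\frac{M\gamma_k^2}{2S_k}.\tag{2.3}$$
*If the schedule is admissible and $\Pi$-a.e. model has a bounded density, then almost surely $F(\mu_k)$ converges and a subsequence of $(\mu_k)$ converges in $W_2$ to a Karcher mean.*

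**2.3. The zero-bias affinity.** Call a density on $\mathbb R$ *standardized* if it has mean zero and variance one. For such a $q$, the function $w$ in (1.2) is a probability density, the zero-bias transform of Goldstein and Reinert [11]. For Lipschitz $f$,
$$\int y f(y)q(y)\,dy=\int f'w.\tag{2.4}$$
Hence $0<\beta(q)\le1$. Equality on the right forces $q=w$, so $w'=-yw$ and $q$ is Gaussian. In terms of the Stein kernel $\tau=w/q$, we have $\beta(q)=\mathbb E\sqrt{\tau(Y)}$ for $Y\sim q$.

## 3. An upper bound on the excess risk

**Theorem 3.1.** *Let $\theta\in(0,1]$. Suppose that $\Pi$-a.e. model is an invertible affine image of a product $q_1\otimes\dots\otimes q_d$ of standardized densities with $\beta(q_i)^2\ge\theta$. The factors may depend on the model. Then every Karcher mean $\mu$ satisfies*
$$\operatorname{Var}(\mu)\ge\theta\operatorname{Var}(\hat\mu),\qquad\text{that is,}\qquad\mathcal E(\mu)\le1-\theta.$$
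*If moreover the models have bounded densities, then $\lim_k\mathcal E(\mu_k)\le1-\theta$ almost surely, for every $\mu_0\in\mathcal W_{2,ac}$ and every admissible schedule.*

The proof comes at the end of the section. It uses only the following property of the models.

**Definition 3.2.** Let $m\in\mathcal W_{2,ac}$ have covariance $\Sigma$, and let $Y\sim m$. We say that $m$ satisfies $(S_\theta)$ if
$$\mathbb E[(Y-\mathbb EY)\cdot\nabla\psi(Y)]\ge\theta\operatorname{tr}(\Sigma P^{-1}),\qquad P:=\mathbb E\big[(\nabla^2\psi(Y))^{-1}\big],\tag{3.1}$$
for every smooth $\psi$ whose Hessian lies between two positive multiples of the identity.

This property is invariant under invertible affine maps, and it passes to $W_2$-limits in $\mathcal W_{2,ac}$.

It also extends to convex $\psi$ that are finite near $m$-a.e. point, provided that $\nabla\psi\in L^2(m)$ and the Alexandrov Hessian has an integrable inverse. To see this, let $\psi_R(y)=\inf_z\{\psi(z)+R|y-z|\}$, mollify, and add $\eta|y|^2/2$. We have $|\nabla\psi_R|\le|\nabla\psi|$ $m$-a.e., and $\psi_R=\psi$ near $m$-a.e. given point once $R$ is large. Remove the mollification and then let $R\to\infty$. Dominated convergence applies because the inverse Hessians are bounded by $1/\eta$. Finally let $\eta\downarrow0$.

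**Lemma 3.3.** *A product of standardized densities with $\beta(q_i)^2\ge\theta$ satisfies $(S_\theta)$.*

*Proof.* Write $H=\nabla^2\psi(Y)$. Let $R$ be the diagonal matrix with entries $\sqrt{\theta\,\tau_i(Y_i)}/\beta(q_i)$, where $\tau_i$ is the Stein kernel of $q_i$. Then $\mathbb ER=\sqrt\theta\,I$. Applying (2.4) in each coordinate gives
$$\mathbb E[Y\cdot\nabla\psi(Y)]\ge\sum_i\mathbb E[\tau_i(Y_i)H_{ii}]\ge\mathbb E\operatorname{tr}(RHR).$$
On the other hand,
$$0\le\mathbb E\big\|H^{1/2}R-\sqrt\theta\,H^{-1/2}P^{-1}\big\|_{HS}^2=\mathbb E\operatorname{tr}(RHR)-\theta\operatorname{tr}P^{-1}.\qquad∎$$

The next lemma builds quadratic dual potentials from an arbitrary Karcher mean. Such potentials are the classical certificate of optimality for Gaussian barycenters [1].

**Lemma 3.4.** *Let $\mu$ be a Karcher mean, write $T_\mu^m=\nabla\varphi_m$ with $\varphi_m$ convex, and set $P_m=\int\nabla^2\varphi_m\,d\mu$, using Alexandrov Hessians. Then $P_m$ is finite and positive definite for $\Pi$-a.e. $m$. If $\Sigma_m$ is the covariance of $m$, then*
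$$\operatorname{Var}(\hat\mu)\le\int\operatorname{tr}(\Sigma_mP_m^{-1})\,\Pi(dm).$$

*Proof.* By Fubini's theorem there is a set $\Omega$ of full $\mu$-measure on which $\bar T_\mu=I$, and at each point of which $\Pi$-a.e. $\varphi_m$ is twice differentiable. Let $x\in\Omega$ be a Lebesgue density point of $\Omega$ and let $e$ be a unit vector. Choose $x_i\in\Omega$ with $x_i\to x$ and $(x_i-x)/|x_i-x|\to e$. Then
$$\int\frac{(\nabla\varphi_m(x_i)-\nabla\varphi_m(x))\cdot(x_i-x)}{|x_i-x|^2}\,\Pi(dm)=1.$$
The integrands are nonnegative, so Fatou's lemma gives $\int\nabla^2\varphi_m(x)\Pi(dm)\preceq I$. Since $\mu$ is absolutely continuous, this holds $\mu$-a.e. Therefore $\int P_m\,\Pi(dm)\preceq I$. Since $m$ is absolutely continuous, $\nabla^2\varphi_m$ is invertible $\mu$-a.e. [13], and so $P_m\succ0$.

Centering the models changes none of the quantities in the statement, so assume they are centered. Insert $2x\cdot y\le x\cdot P_mx+y\cdot P_m^{-1}y$ in (2.1) to get
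$$-\operatorname{Var}(\hat\mu)=2\Phi(\hat\mu)\ge-\int\operatorname{tr}(\Sigma_mP_m^{-1})\,\Pi(dm).\qquad∎$$

*Proof of Theorem 3.1.* We may center the models and $\mu$. The conjugate $\psi_m=\varphi_m^*$ satisfies $\nabla\psi_m\circ\nabla\varphi_m=I$ and $\nabla^2\psi_m\circ\nabla\varphi_m=(\nabla^2\varphi_m)^{-1}$, $\mu$-a.e. [13]. So the matrix $P$ associated with $\psi_m$ in (3.1) is $P_m$. By Lemmas 3.3 and 3.4,
$$\theta\operatorname{Var}(\hat\mu)\le\iint y\cdot\nabla\psi_m(y)\,m(dy)\Pi(dm)=\int x\cdot\bar T_\mu(x)\,\mu(dx)=\operatorname{Var}(\mu).$$
The statement about the algorithm follows from Proposition 2.3. ∎

## 4. Populations that attain the bound

The scatter-location family generated by $q^{\otimes d}$ consists of the laws of $Ay+b$, where $y\sim q^{\otimes d}$, $b\in\mathbb R^d$ and $A$ is symmetric positive definite. Our main result is the following.

**Theorem 4.1.** *Let $q$ be a standardized density whose support is a compact interval, and let $\varepsilon\in(0,1)$. There are a dimension $d$, a law $\Pi$ on the scatter-location family generated by $q^{\otimes d}$, a measure $\mu_0\in\mathcal W_{2,ac}$ and a number $\alpha>0$ with the following property. For every schedule with $\sum\gamma_k^2/S_k\le\alpha$, with probability at least $1-\varepsilon$, all the iterates satisfy*
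$$\mathcal E(\mu_k)\ge1-\beta(q)^2-\varepsilon,\qquad W_2^2(\mu_k,\hat\mu)\ge(1-\varepsilon)\big(\operatorname{Var}(\mu_k)+\operatorname{Var}(\hat\mu)\big).\tag{4.1}$$
*If $q$ is bounded, then $\Pi$ has a Karcher mean satisfying both inequalities.*

The hypothesis on the schedule holds, for example, for $\gamma_k=1/(k+1)$ and a large constant batch size. Theorems 3.1 and 4.1 together give the exact constant.

**Corollary 4.2.** *Let $q$ be a bounded standardized density whose support is a compact interval. The supremum of $\mathcal E(\mu)$ over all $d$, all $\Pi$ on the scatter-location family generated by $q^{\otimes d}$, and all Karcher means $\mu$ of $\Pi$, equals $1-\beta(q)^2$.*

In the construction, each model sees a measure essentially through a random linear map $L:\mathbb R^d\to\mathbb R^r$. We consider two measures, each uniform on many orthogonal vectors. Their images under $L$ are empirical measures, and we can prescribe the two limit laws separately. One law makes the first measure stable under the algorithm. The other gives the second measure a much lower risk.

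For the rest of the section, write $\beta=\beta(q)$ and fix $B>0$ with $\beta^2<B^{-2}<\beta^2+\varepsilon/2$.

**4.1. A nearly extremal potential.** We first reverse Lemma 3.3, while keeping the strict inequalities needed for stability.

**Lemma 4.3.** *There are $r\ge1$ and a $C^2$ function $\psi$ on $Q=(\operatorname{supp}q)^r$, with positive definite Hessian, such that the following holds. For $Y\sim q^{\otimes r}$, put $X=\nabla\psi(Y)$, $H=\nabla^2\psi(Y)$ and $P=\mathbb EH^{-1}$. Then $\mathbb EX=0$, $\mathbb E[X\cdot Y]=1$, and*
$$\mathbb E[X\cdot H^{-1}X]<1,\qquad\mathbb E[X\cdot PX]<1,\qquad(B/r)^2\operatorname{tr}P<1.\tag{4.2}$$

*Proof. Step 1: one dimension.* Given a continuous positive $h$ on $\operatorname{supp}q$, let $f$ be its primitive with $\int fq=0$, and set
$$a_1=\int wh,\qquad a_2=\int q/h,\qquad a_3=\int f^2q.$$
We claim that $h$ can be chosen so that
$$a_2a_3<a_1,\qquad B^2a_1a_2<1.\tag{4.3}$$
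Let $h_*=\sqrt{q/w}$ in the interior of the support. Truncating $h_*$ above and below and then approximating by continuous functions, we obtain a sequence $h\to h_*$ a.e. along which $a_1\to\beta$, $a_2\to\beta$ and $\int wh^2\to1$.

To control $a_3$ we use the exact form of the variance bound of Cacoullos [7]. For $Y_1\sim q$, let $K(s,t)=\operatorname{Cov}(1_{Y_1>s},1_{Y_1>t})$. This kernel is positive in the interior of the support, and $\int K(s,t)\,dt=w(s)$. Hence
$$a_3=\iint K(s,t)h(s)h(t)\,ds\,dt=\int wh^2-\tfrac12\iint K(s,t)(h(s)-h(t))^2\,ds\,dt.$$
Since $q$ is not Gaussian, $h_*$ is not a.e. constant. Fatou's lemma gives $\limsup a_3<1$ along the sequence, and (4.3) follows.

*Step 2: added curvature in one direction.* Fix such an $h$, and fix $\lambda>1/a_1$. Let $g$ be the primitive of $f$ with $\int gq=0$. Define
$$U(y)=\exp\Big(\frac\lambda r\sum_{i=1}^rg(y_i)\Big),\qquad\psi(y)=\frac r\lambda U(y)-b\cdot y,$$
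where $b$ is chosen so that $\mathbb EX=0$. With $\mathbf f=(f(Y_i))_{i\le r}$ and $U=U(Y)$,
$$X=U\mathbf f-b,\qquad H=U\Big(\operatorname{diag}(h(Y_i))+\frac\lambda r\,\mathbf f\mathbf f^\top\Big).$$
The variable $U$ is bounded above and below uniformly in $r$, and it tends to $1$ in probability as $r\to\infty$. So $H^{-1}$ is uniformly bounded and $\mathbb E|X-\mathbf f|^2=o(r)$. Also $\mathbf f\cdot H^{-1}\mathbf f\le r/(\lambda U)$. It follows that
$$\mathbb E[X\cdot Y]=r(a_1+o(1)),\qquad\mathbb E|X|^2=r(a_3+o(1)),$$
$$P\preceq(a_2+o(1))I,\qquad\mathbb E[X\cdot H^{-1}X]\le r(\lambda^{-1}+o(1)).$$
Now divide $\psi$ by $\mathbb E[X\cdot Y]$. The three quantities in (4.2) then have upper limits at most $1/(\lambda a_1)$, $a_2a_3/a_1$ and $B^2a_1a_2$. All three are smaller than $1$, so any large $r$ works. ∎

Fix these $r$ and $\psi$, and let $\nu$ be the law of $X$. Define
$$\varphi(t)=\max_{y\in Q}\{t\cdot y-\psi(y)\},\qquad T=\nabla\varphi.$$
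The maximizer is $T(t)$, and the map $T:\mathbb R^r\to Q$ is Lipschitz. Almost surely $T(X)=Y$, and $T$ is differentiable at $X$ with $DT(X)=H^{-1}$.

**4.2. The population.** Let $n$ be a large perfect square. Below, constants $C$ may depend on $q$, $B$, $r$ and $\psi$, but not on $n$, and $o(1)$ refers to $n\to\infty$. Set $d=2n+rn^8$, and write points of $\mathbb R^d$ as
$$x=(u,v,z_1,\dots,z_{n^8}),\qquad u,v\in\mathbb R^n,\quad z_i\in\mathbb R^r.$$
Let $e_j$ and $e_j'$ be the coordinate vectors of the $u$ and $v$ blocks.

Take independent random variables $\xi_1,\dots,\xi_n$ distributed as $X$, $\zeta_1,\dots,\zeta_n$ distributed as $(B/r)Y$, and $\iota$ uniform on $\{1,\dots,n^8\}$. Define
$$Lx=\sum_ju_j\xi_j+\sum_jv_j\zeta_j+n^2z_\iota,\qquad A=n^{-2}L^\top L+n^{-7}I,\qquad m_L=A(q^{\otimes d}).$$
Let $\Pi$ be the law of $m_L$. The matrices $A$ are symmetric positive definite; the $z$ blocks serve to make this symmetry possible. The models are centered and supported in a common ball.

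The $\xi_j$ and $\zeta_j$ are independent, centered and bounded. Therefore
$$(\mathbb E|Lx|^4)^{1/4}\le C|x|,\qquad(\mathbb E|n^2z_\iota|^2)^{1/2}\le n^{-2}|x|.\tag{4.4}$$
For $y\in(\operatorname{supp}q)^d$, let $s(y)\in Q$ be its block with index $\iota$. Then $|Ly-n^2s(y)|\le Cn$ and $|y|\le Cn^4$, so
$$|x\cdot Ay-Lx\cdot s(y)|\le\frac Cn(|Lx|+|x|).\tag{4.5}$$
The map $(x,y)\mapsto(Lx,s(y))$ sends couplings of $\mu$ and $q^{\otimes d}$ to couplings of $L(\mu)$ and $q^{\otimes r}$. By gluing, every coupling of the latter pair arises in this way. Thus
$$\Big|\Phi(\mu)-\tfrac12\int|x|^2d\mu+\mathbb E\langle L(\mu),q^{\otimes r}\rangle\Big|\le\frac Cn\int|x|\,d\mu.\tag{4.6}$$

Apply (4.6) to the uniform measure on $\{Be_1',\dots,Be_n'\}$. Its image under $L$ is the empirical measure of $n$ independent copies of $(B^2/r)Y$. Its value of $\Phi$ is therefore $B^2/2-B^2+o(1)$. By Lemma 2.2,
$$\operatorname{Var}(\hat\mu)\ge B^2-o(1).\tag{4.7}$$

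Next split $\{1,\dots,n\}$ into $\sqrt n$ groups of size $\sqrt n$. Some group $\mathcal J$ satisfies $\sum_{j\in\mathcal J}\int u_j^2\,d\hat\mu\le\operatorname{Var}(\hat\mu)/\sqrt n$. Let $\mu_*$ be uniform on $\{e_j:j\in\mathcal J\}$. Then $\langle\mu_*,\hat\mu\rangle\le n^{-1/4}\operatorname{Var}(\hat\mu)^{1/2}$, and so
$$W_2^2(\mu_*,\hat\mu)\ge(1-n^{-1/4})\big(1+\operatorname{Var}(\hat\mu)\big).\tag{4.8}$$
The measure $L(\mu_*)$ is the empirical measure of $\sqrt n$ independent copies of $X$. Together with (4.6) and $\mathbb E[X\cdot Y]=1$, this gives
$$\mathbb E\,W_2(L(\mu_*),\nu)=o(1),\qquad\Phi(\mu_*)=-\tfrac12+o(1).\tag{4.9}$$

**4.3. The averaged optimal map near $\mu_*$.** We shall compare $\bar T_\mu$ with the map
$$G(x):=\mathbb E[L^\top T(Lx)],$$
which does not depend on $\mu$. By (4.4), $|G|\le C$.

**Lemma 4.4.** *There are $c,\rho\in(0,\frac12)$, independent of $n$, such that for all large $n$ and all $j$,*
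$$|G(x)-e_j|\le(1-c)|x-e_j|\qquad\text{whenever }|x-e_j|\le\rho.$$

*Proof.* We have $Le_j=\xi_j$, $\mathbb ET(\xi_j)=0$ and $\mathbb E[\xi_j\cdot T(\xi_j)]=1$. By independence, $G(e_j)=e_j$.

Consider the matrix $D=\mathbb E[L^\top DT(\xi_j)L]$. By (4.4), deleting the term $n^2z_\iota$ from $L$ changes $D$ by $O(n^{-2})$ in operator norm. After the deletion the matrix is diagonal, because the remaining columns of $L$ are independent and centered. Its entries in the directions $e_j$, $e_i$ with $i\ne j$, and $e_i'$ are respectively the three quantities in (4.2). Its other entries vanish. Hence $\|D\|\le1-2c$ for some fixed $c\in(0,\frac12)$ and all large $n$.

It remains to bound the Taylor remainder uniformly in $n$. Let
$$\omega(t,a)=\sup_{0<|t'|\le a}\frac{|T(t+t')-T(t)-DT(t)t'|}{|t'|}.$$
This function is bounded, and it tends to $0$ as $a\downarrow0$ for $\nu$-a.e. $t$. Testing against unit vectors and using Hölder's inequality and (4.4), we get
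$$|G(e_j+h)-e_j-Dh|\le C|h|\,\|\omega(\xi_j,|Lh|)\|_{L^4}\le C|h|\Big(\|\omega(X,|h|^{1/2})\|_{L^4}+|h|^{1/2}\Big).$$
The last step uses $\mathbb P(|Lh|>|h|^{1/2})\le C|h|^2$. The final bracket does not depend on $n$ and vanishes as $|h|\to0$. So the remainder is at most $c|h|$ when $|h|\le\rho$, for a suitable $\rho$. ∎

**Lemma 4.5.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all large $n$. If $\mu\in\mathcal W_{2,ac}$ and $W_2(\mu,\mu_*)\le\delta$, then*
$$|\bar T_\mu(x)-G(x)|\le\eta\qquad\text{for }\mu\text{-a.e. }x\text{ with }|x|\le2.$$

*Proof.* Put $s_L(x)=s(A^{-1}T_\mu^{m_L}(x))$. For each $L$, this map sends $\mu$ to $q^{\otimes r}$.

*Step 1: a fixed model.* Let $\eta'>0$, and let $R$ satisfy $\operatorname{supp}\nu\subset\{|t|<R\}$. We claim that there is $\delta'>0$ such that, for every realization of $L$ and every $\mu\in\mathcal W_{2,ac}$, the conditions
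$$n\ge1/\delta',\qquad W_2(L(\mu),\nu)\le\delta',\qquad\mu(|x|>2)\le\delta'$$
imply $|s_L(x)-T(Lx)|\le\eta'$ for $\mu$-a.e. $x$ with $|x|\le2$ and $|Lx|\le R$.

Suppose not, and take a sequence of counterexamples with $\delta'\to0$. For each of them, let $\Gamma\subset\mathbb R^r\times Q$ be the set of pairs $(Lx,s_L(x))$ with $|x|\le2$ and $|Lx|\le R$. Here $x$ ranges over a set of full measure on which $T_\mu^{m_L}$ is the gradient of its convex potential and takes values in $\operatorname{supp}m_L$. By cyclical monotonicity and (4.5), any $k$ points $(t_i,s_i)$ of $\Gamma$ satisfy
$$\sum_{i=1}^kt_i\cdot(s_i-s_{i+1})\ge-\frac{Ck(R+2)}n,\qquad s_{k+1}:=s_1.$$

Pass to a subsequence along which the law of $(Lx,s_L(x))$ under $\mu$ converges to a coupling $\pi$ of $\nu$ and $q^{\otimes r}$. These laws give $\Gamma$ mass tending to one, so every point of $\operatorname{supp}\pi$ is a limit of points of the sets $\Gamma$. Hence $\pi$ is cyclically monotone. By Brenier's theorem it is the law of $(X,Y)$, whose support is $\{(\nabla\psi(y),y):y\in Q\}$.

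Along a further subsequence, points of $\Gamma$ that violate the claim converge to some $(t,s)$ with $s\in Q$ and $|s-T(t)|\ge\eta'$. The case $k=2$ gives
$$(t-\nabla\psi(y))\cdot(s-y)\ge0\qquad\text{for all }y\in Q.$$
Take $y=s+a(y'-s)$ with $y'\in Q$ and let $a\downarrow0$. We obtain $(t-\nabla\psi(s))\cdot(y'-s)\le0$ for all $y'\in Q$. This means that $s=T(t)$, a contradiction.

*Step 2: averaging over models.* Let $|x|\le2$. Testing against unit vectors and using (4.4) and (4.5),
$$|\bar T_\mu(x)-G(x)|\le\frac Cn+C\big(\mathbb E|s_L(x)-T(Lx)|^2\big)^{1/2}.$$
If $W_2(\mu,\mu_*)\le\delta$, then $\mu(|x|>2)\le\delta^2$. Moreover $\mathbb E\,W_2(L(\mu),\nu)\le C\delta+o(1)$, by (4.4) and (4.9). Both $s_L$ and $T$ take values in the bounded set $Q$. So, when $\delta^2\le\delta'$ and $n\ge1/\delta'$, Step 1 together with Markov's inequality and Fubini's theorem gives
$$\mathbb E|s_L(x)-T(Lx)|^2\le\eta'^2+\frac C{R^2}+\frac{C\delta+o(1)}{\delta'}$$
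for $\mu$-a.e. $x$ with $|x|\le2$. Choose first $\eta'$ and $R$, then $\delta$, and then $n$. ∎

**4.4. Confinement of the iterates.** The last two lemmas hold particles near the points $e_j$ as long as their law stays close to $\mu_*$. The next lemma shows that the risk, in turn, keeps the law close to $\mu_*$. We use an auxiliary probability space, with probability $\mathbb P'$ and expectation $\mathbb E'$, carrying a variable $J$ uniform on $\mathcal J$.

**Lemma 4.6.** *There is $C_0$, independent of $n$, such that for all large $n$ and every square integrable $Z$ on this space, with law $\mu$,*
$$\Phi(\mu)+\frac12+C_0\,\mathbb P'(|Z-e_J|>\rho)+\frac{C_0}n\ \ge\ \frac c4\,\mathbb E'|Z-e_J|^2.\tag{4.10}$$

*Proof.* Let $V(x)=\frac12|x|^2-\mathbb E\varphi(Lx)-\mathbb E\psi(Y)$. Then $\nabla V=I-G$ and $V(e_j)=\frac12-\mathbb E[X\cdot Y]=-\frac12$. Since $t\cdot y\le\varphi(t)+\psi(y)$ for $y\in Q$, (4.6) gives
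$$\Phi(\mu)\ge\mathbb E'V(Z)-\frac Cn\mathbb E'|Z|.$$
Lemma 4.4 yields $V(x)+\frac12\ge\frac c2|x-e_j|^2$ when $|x-e_j|\le\rho$. The bound $|G|\le C$ yields $V(x)+\frac12\ge\frac14|x-e_j|^2-C$ everywhere. We conclude using $|Z|\le2+|Z-e_J|^2$. ∎

*Proof of Theorem 4.1.* Take $\delta$ from Lemma 4.5 with $\eta=c\rho/2$. We are free to decrease it.

Suppose that $W_2(\mu,\mu_*)\le\delta$. Applied to an optimal coupling, (4.10) gives
$$\Phi(\mu)\ge-\tfrac12-C_0\delta^2/\rho^2-C_0/n.$$
We also have $\mathcal E(\mu)=1+2\Phi(\mu)/\operatorname{Var}(\hat\mu)$ and $\operatorname{Var}(\mu)\le(1+\delta)^2$. By (4.7), (4.8) and the choice of $B$, we can therefore fix $\delta$ so small that, for all large $n$, every such $\mu$ satisfies both inequalities in (4.1). It remains to show that
$$\sigma:=\inf\{k:W_2(\mu_k,\mu_*)>\delta\}$$
is finite with probability at most $\varepsilon$.

Put $\rho'=(1-c/2)\rho$. Given $J$, let $Z_0$ be uniform on a ball centered at $e_J$, and let $\mu_0$ be its law. Take the radius smaller than $\delta$ and $\rho'$, and small enough that $\Phi(\mu_0)\le\Phi(\mu_*)+1/n$. Define $Z_{k+1}=\Theta_k(Z_k)$. For each realization of the algorithm, $Z_k$ has law $\mu_k$ under $\mathbb P'$. Set
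$$\kappa_j(x)=\frac{(|x-e_j|-\rho')_+^2}{(\rho-\rho')^2},\qquad\Lambda_k=\Phi(\mu_k)+\frac12+C_0\,\mathbb E'[1\wedge\kappa_J(Z_k)]+\frac{C_0}n.$$
By Lemma 4.6, $\Lambda_k\ge\frac c4W_2^2(\mu_k,\mu_*)$. By (4.9), $\Lambda_0=o(1)$.

On the event $\{k<\sigma\}$, Lemmas 4.4 and 4.5 give $|\bar T_{\mu_k}(x)-e_j|\le\rho'$, and hence $\kappa_j(\bar T_{\mu_k}(x))=0$, for $\mu_k$-a.e. $x$ with $|x-e_j|\le\rho$. Given $\mathcal F_k$, the point $\Theta_k(x)$ has mean $(1-\gamma_k)x+\gamma_k\bar T_{\mu_k}(x)$ and variance at most $C_n\gamma_k^2/S_k$. Here and below $C_n$ denotes a constant that may depend on $n$. Since $\kappa_j$ is convex with Lipschitz gradient,
$$\mathbb E[1\wedge\kappa_j(\Theta_k(x))\mid\mathcal F_k]\le1\wedge\kappa_j(x)+C_n\gamma_k^2/S_k.$$
The same inequality is trivial when $|x-e_j|>\rho$, because then $\kappa_j(x)>1$. Combining it with (2.3), we obtain
$$\mathbb E[\Lambda_{k+1}\mid\mathcal F_k]\le\Lambda_k+C_n\gamma_k^2/S_k\qquad\text{on }\{k<\sigma\}.$$
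Stopping at $\sigma$ gives
$$\frac{c\delta^2}4\,\mathbb P(\sigma<\infty)\le\Lambda_0+C_n\sum_k\frac{\gamma_k^2}{S_k}.$$
Neither $c$ nor $\delta$ depends on $n$. Choose $n$ so that $\Lambda_0\le c\delta^2\varepsilon/8$, and then $\alpha=c\delta^2\varepsilon/(8C_n)$. This proves the first assertion.

If $q$ is bounded, take an admissible schedule with $\sum\gamma_k^2/S_k\le\alpha$. On the event $\{\sigma=\infty\}$, Proposition 2.3 almost surely provides a Karcher mean within distance $\delta$ of $\mu_*$. It satisfies both inequalities. ∎

**Remark 4.7.** The construction chooses the starting point and lets the dimension grow. We do not claim sharpness in a fixed dimension, or for a start drawn from $\Pi$. Compactness of the support is used in (4.5), among other places, and we leave open whether (1.3) is optimal for a given non-Gaussian $q$ with unbounded support.

## 5. On families with explicit constants

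**5.1. Classical generators.** Direct integration in (1.2) gives the following values for the standardized laws.

| $q$ | Gaussian | Laplace | uniform | Student $t_3$ | exponential |
|---|---|---|---|---|---|
| $\beta(q)^2$ | $1$ | $0.950\ldots$ | $3\pi^2/32$ | $8/\pi^2$ | $\pi/4$ |

For uniform measures on parallelepipeds, the worst relative excess risk over all dimensions is thus exactly $1-3\pi^2/32$. The generator in [5, Section 6.1] has Gaussian, Laplace and $t_3$ coordinates, so Theorem 3.1 gives $\mathcal E\le1-8/\pi^2<0.19$ for its Karcher means. For Gaussian models the bound is zero, and Condition (4.14) of [5] holds.

**5.2. Log-concave models.** All suprema in the next statement are over dimensions, populations and Karcher means.

**Theorem 5.1.**

*(i) For models that are invertible affine images of products of one-dimensional log-concave densities, $\sup\mathcal E=1-\pi/4$.*

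*(ii) For models with arbitrary log-concave densities, $1-\pi/4\le\sup\mathcal E\le1/2$.*

*In both cases the upper bound also holds almost surely for $\lim_k\mathcal E(\mu_k)$, for every $\mu_0\in\mathcal W_{2,ac}$ and every admissible schedule.*

We need two lemmas. Note first that $\beta$ is continuous along sequences of standardized densities that converge in $L^1$ to a standardized density. Indeed, their zero-bias densities converge pointwise, and hence in $L^1$.

**Lemma 5.2.** *Every standardized log-concave density satisfies $\beta(q)\ge\sqrt\pi/2$.*

*Proof.* By smoothing, truncating and standardizing, we may assume that $q=e^{-U}$ on a compact interval, with $U$ smooth and convex. Then $\tau=w/q$ is continuous and vanishes at the endpoints. Let $Y\sim q$.

We recall the classical fact that conditioning $Y$ on an interval $O$ does not increase its variance. The derivative of the quantile function of $Y$ is $1/p$, where $p$ is positive and concave on $[0,1]$. Let $O$ have mass $a$, and let $u_0$ be the mass to its left. For the conditioned law, $p(u)$ is replaced by $p(u_0+au)/a$, which is at least $p(u)$ by concavity. Its quantile function therefore has smaller increments, and the fact follows.

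Now fix $t>0$ and let $O$ be a component of $\{\tau>t\}$. The function $w-tq$ vanishes at the endpoints of $O$, and its derivative is $-(y-tU'(y))q(y)$. Integrating by parts against $y-\mathbb E[Y\mid Y\in O]$ gives
$$\mathbb E[\tau(Y)-t\mid Y\in O]=\operatorname{Cov}\big(Y,\,Y-tU'(Y)\mid Y\in O\big)\le\operatorname{Var}(Y\mid Y\in O)\le1,$$
because $U'$ is nondecreasing.

Summing over the components, the function $R(t)=\mathbb E(\tau(Y)-t)_+$ satisfies $R(t)\le\mathbb P(\tau(Y)>t)=-R'(t)$ a.e. Since $R(0)=1$, we get $R(t)\le e^{-t}$. Finally, $\sqrt x=\frac14\int_0^\infty(x\wedge t)\,t^{-3/2}dt$, so
$$\beta(q)=\frac14\int_0^\infty(1-R(t))\,t^{-3/2}dt\ge\frac14\int_0^\infty(1-e^{-t})\,t^{-3/2}dt=\frac{\sqrt\pi}2.\qquad∎$$

For dependent coordinates we use Fathi's moment-map Stein kernel [10]. The estimate below is due to Letwin [12, Theorem 2.5]; see Chen and Klartag [8] for the case $N=I$.

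*(Moment-map estimate.) Let $Y$ be centered with identity covariance. Suppose that it has density $e^{-U}$ on a bounded open convex set, with $U$ smooth and convex near the closure of that set. Then there is a bounded symmetric positive definite matrix $\tau=\tau(Y)$ with $\mathbb E\tau=I$ such that*
$$\mathbb E[Y\cdot\nabla\psi(Y)]=\mathbb E\operatorname{tr}(\tau\nabla^2\psi(Y)),\qquad\mathbb E\operatorname{tr}(N\tau N\tau)\le2\operatorname{tr}N^2$$
*for all smooth $\psi$ and all symmetric matrices $N$.*

**Lemma 5.3.** *Every log-concave density on $\mathbb R^d$ satisfies $(S_{1/2})$.*

*Proof.* By affine invariance and approximation, we may assume the hypotheses of the moment-map estimate. Let $H=\nabla^2\psi(Y)$, $D=P^{-1}$ and $R=\tau^{1/2}$. Using Schatten norms, put
$$N_1=\|RD\|_1,\qquad N_2=\|RD^{1/2}\|_2,\qquad N_4=\|RD^{1/4}\|_4.$$
Hölder's inequality for Schatten (quasi-)norms gives
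$$N_2^2\le\|RD^{3/4}\|_{4/3}\,N_4,\qquad\|RD^{3/4}\|_{4/3}^2=\|RD^{3/2}R\|_{2/3}\le N_1N_2.$$
Hence $N_2^3\le N_1N_4^2$. We have $\mathbb EN_2^2=\operatorname{tr}D$, and the moment-map estimate with $N=D^{1/2}$ gives $\mathbb EN_4^4\le2\operatorname{tr}D$. Therefore
$$\operatorname{tr}D\le(\mathbb EN_1)^{2/3}(2\operatorname{tr}D)^{1/3},\qquad\text{that is,}\qquad(\mathbb EN_1)^2\ge\tfrac12(\operatorname{tr}D)^2.$$
On the other hand $N_1\le\|RH^{1/2}\|_2\|H^{-1/2}D\|_2$, so
$$(\mathbb EN_1)^2\le\mathbb E\operatorname{tr}(\tau H)\,\operatorname{tr}(DPD)=\mathbb E[Y\cdot\nabla\psi(Y)]\,\operatorname{tr}D.$$
The two bounds together give (3.1) with $\theta=1/2$. ∎

*Proof of Theorem 5.1.* The upper bound in (i) follows from Lemma 5.2 and Theorem 3.1. The proof of that theorem uses only $(S_\theta)$, so Lemma 5.3 gives the upper bound in (ii). Log-concave densities are bounded, so both bounds apply to the algorithm. For the lower bounds, apply Corollary 4.2 to the standardized restrictions of the exponential density to $[0,t]$. Their values of $\beta^2$ tend to $\pi/4$ as $t\to\infty$. ∎

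We do not know whether the supremum in (ii) equals $1-\pi/4$. It would suffice to prove $(S_{\pi/4})$ for all log-concave densities.

## Appendix A. Limit points of the stochastic gradient sequence

This appendix contains the proof of Proposition 2.3.

*The descent inequality.* Write $\Theta_k=I+\gamma_k\Delta_k$, and take norms and scalar products in $L^2(\mu_k)$. The couplings $(\Theta_k,T_{\mu_k}^m)(\mu_k)$ give
$$F(\mu_{k+1})\le F(\mu_k)-\gamma_k\,(\bar T_{\mu_k}-I,\Delta_k)+\tfrac12\gamma_k^2\|\Delta_k\|^2.$$
Given $\mathcal F_k$, the field $\Delta_k$ has mean $\bar T_{\mu_k}-I$ and variance at most $M/S_k$. Since $\gamma_k\le1$, (2.3) follows.

*Compactness.* For an admissible schedule, (2.3) and the almost-supermartingale theorem [14] show that almost surely $F(\mu_k)$ converges and $\sum\gamma_k\|\bar T_{\mu_k}-I\|^2<\infty$. So, along a subsequence,
$$W_2(\mu_k,\bar T_{\mu_k}(\mu_k))\le\|\bar T_{\mu_k}-I\|\to0.$$
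By Jensen's inequality,
$$\int(|\bar T_{\mu_k}|-R)_+^2\,d\mu_k\le\iint(|y|-R)_+^2\,m(dy)\Pi(dm),$$
and the right side vanishes as $R\to\infty$. The measures $\bar T_{\mu_k}(\mu_k)$ are therefore relatively compact for $W_2$. A further subsequence of $(\mu_k)$ thus converges in $W_2$ to some $\mu$.

*Absolute continuity.* Put $b(m)=\|m\|_\infty^{-1/d}$, with $b(m)=0$ for an unbounded density. The Monge–Ampère equation [13] and the concavity of $\det^{1/d}$ on positive matrices give, as in [4, Remark 3.2],
$$b(\mu_{k+1})\ge(1-\gamma_k)b(\mu_k)+\frac{\gamma_k}{S_k}\sum_i\big(1\wedge b(m_k^i)\big).$$
Write the last term as $\gamma_k(\bar b+\chi_k)$, where $\bar b=\int(1\wedge b)\,d\Pi>0$. The $\chi_k$ are independent and centered, with variance at most $1/S_k$. So the tails $t_k=\sum_{i\ge k}\gamma_i\chi_i$ are well defined and tend to zero almost surely. The sequence $a_k=b(\mu_k)-\bar b+t_k$ satisfies
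$$a_{k+1}\ge(1-\gamma_k)a_k+\gamma_kt_k.$$
Since $\sum\gamma_k=\infty$, we get $\liminf b(\mu_k)\ge\bar b$. Hence $\mu$ has a bounded density.

*The Karcher equation.* Let $f$ be a continuous vector field with compact support. The optimal plan from $\mu$ to $m$ is unique, so stability of optimal plans gives $\int f\cdot T_{\mu_k}^m\,d\mu_k\to\int f\cdot T_\mu^m\,d\mu$ along the subsequence. These integrals are bounded by $\|f\|_\infty\int|y|\,dm$. Dominated convergence yields
$$\int f\cdot(\bar T_\mu-I)\,d\mu=\lim\int f\cdot(\bar T_{\mu_k}-I)\,d\mu_k=0.$$
Thus $\mu$ is a Karcher mean. ∎
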